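# Counting the Local Minimizers of Quadratic Sum-of-Ratios Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many local minimizers the sum of a convex quadratic function and one fraction can have on a compact set given by $m\ge1$ convex quadratic constraints in $\mathbb R^n$. Freund and Jarre observed that random problems of this kind appear to be unimodal. We prove that, for a linear fraction and $n\ge25m$, the largest number of strict local minimizers is $\Theta(n/m)^m$. The minimizers in our examples all survive the reduction of the problem to one variable. For a convex-concave quadratic fraction, the exponent lies between $m$ and $m+2$. The same construction shows that the problem is W[1]-hard with parameter $m$. For a fixed number of fractions, at least one of them linear, we also determine the exponent: each quadratic fraction counts as two constraints.

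**Key words:** Fractional programming, Sum of ratios, Local minimizer, Quadratic constraint, Parameterized complexity

## 1. Introduction

The ratio of a nonnegative convex function and a positive concave function is quasi-convex, but adding a convex function to it can create many local minimizers. Freund and Jarre (2001) reduce the minimization of such a sum to that of a function $q$ of one variable. They prove hardness by arranging all solutions of a knapsack problem along this variable, using a numerator with exponentially many linear pieces. Their random test problems are much simpler. These have quadratic data with tridiagonal matrices, and $q$ appeared to be unimodal for them. In this paper, we ask how far from unimodal a problem in this test class can be.

Known hardness results for problems with one direction of nonconvexity use many linear constraints. This applies to a linear function plus a linear fraction (Matsui, 1996) and to quadratic programs with one negative eigenvalue (Pardalos and Vavasis, 1991). With few constraints, the known results point the other way. A quadratic function on a ball has at most one local minimizer that is not global (Martínez, 1994). A generic quadratic program with $m$ active quadratic constraints has $2^m\binom nm$ complex critical points (Nie and Ranestad, 2009), and problems with a fixed number of quadratic constraints admit polynomial-time algorithms (Barvinok, 1993; Grigoriev and Pasechnik, 2005; Bienstock, 2016). These results leave open how many critical points can be local minimizers when a single fraction is the only nonconvex term.

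We show that one linear fraction suffices to attain the complex count, up to a factor $C^m$. We know of no earlier lower bound for this class that is superlinear in $n$ for fixed $m$. A product of $m$ small examples does not give such a bound, since it needs $m$ fractions. Instead, we let each constraint evaluate a Chebyshev polynomial at the output of the preceding one. Two ingredients are borrowed. Tridiagonal forms whose minimizers are geometric sequences appear in lower bounds for gradient methods (Nesterov, 2004). Rapidly decreasing weights are a standard way to keep later stages of a construction from disturbing earlier ones (see Klee and Minty, 1972; Fearnley et al., 2024).

The problems we study have the form

$$
\text{minimize}\quad F(x):=h(x)+\sum_{j=1}^p\frac{f_j(x)}{g_j(x)}\qquad\text{subject to}\quad b_i(x)\le0,\quad i=1,\dots,m. \tag{1}
$$

We call a polynomial *quadratic* if its degree is at most two, and a fraction *linear* if its numerator and denominator are affine. Unless stated otherwise, the data satisfy the following conditions.

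ASSUMPTION 1. *The functions $h,f_j,b_i$ are convex quadratics on $\mathbb R^n$, and the $g_j$ are concave quadratics. The feasible set $\mathcal S$ of* (1) *is compact, and $f_j\ge0$ and $g_j>0$ on $\mathcal S$.*

Section 2 treats one fraction, first counting local minimizers and then proving hardness. Section 3 extends the count to several fractions, and Section 4 records what remains open.

## 2. One fraction and a convex quadratic function

In this section $p=1$, so that $F=h+f/g$. The function of Freund and Jarre is

$$
q(r):=\min\Big\{h(x)+\frac{f(x)}r\ \Big|\ x\in\mathcal S,\ g(x)\ge r\Big\},\qquad r>0, \tag{2}
$$

with $\min\emptyset=\infty$.

### 2.1. TWO PROPERTIES OF LOCAL MINIMIZERS

Freund and Jarre expected that passing from $F$ to $q$ would remove many local minimizers. It removes no strict one at which the numerator is positive.

PROPOSITION 2. *Let $x^*$ be a strict local minimizer of* (1) *with $f(x^*)>0$, and set $r^*:=g(x^*)$. Then $x^*$ is the only solution of* (2) *for $r=r^*$, and $r^*$ is a strict local minimizer of $q$.*

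*Proof.* On the feasible set of (2) for $r^*$, we have $h+f/r^*\ge F$, with equality at $x^*$. So $x^*$ is a strict local minimizer of this convex problem, and hence its only solution.

Let $r_i\to r^*$ with $q(r_i)\le q(r^*)$, and let $x_i$ solve (2) for $r_i$. Every cluster point of $(x_i)$ solves (2) for $r^*$, so $x_i\to x^*$. Since $F(x_i)\le q(r_i)\le F(x^*)$, we have $x_i=x^*$ for large $i$. Feasibility then gives $r_i\le r^*$, while $f(x^*)/r_i\le f(x^*)/r^*$ gives $r_i\ge r^*$. □

The next observation shows why curved constraints are needed.

PROPOSITION 3. *Let $\mathcal C$ be any convex set on which $g>0$. The relative interior of each face of $\mathcal C$ contains at most one strict local minimizer of $F$ on $\mathcal C$. If $f\ge0$ wherever $g=0$, then $F$ is convex on $\mathcal C$.*

*Proof.* Let $\varphi$ be the restriction of $F$ to a line, and let $(\alpha,\beta)$ be the interval on which $g>0$. Partial fractions give

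$$
\varphi''(t)=c_0+\frac{c_1}{(t-\alpha)^3}+\frac{c_2}{(\beta-t)^3},\qquad c_0\ge0 .
$$

Here $c_1,c_2$ have the signs of $f$ at $\alpha,\beta$, and the coefficient belonging to an infinite endpoint is zero. If $c_1,c_2\ge0$, then $\varphi$ is convex, which proves the last claim. If the signs differ, $\varphi''$ is monotone, and if $c_1,c_2\le0$, it is concave. In every case, $\{\varphi''\ge0\}$ is an interval. Between two interior local minimizers, $\varphi$ is therefore convex and hence constant, so neither is strict. □

Thus $m$ linear constraints allow at most $2^m$ strict local minimizers, whatever the dimension. Moreover, a test problem whose numerator is nonnegative on all of $\mathbb R^n$ is convex.

### 2.2. THE NUMBER OF LOCAL MINIMIZERS

Let $K(n,m)$ be the largest number of strict local minimizers of (1) with $p=1$ under Assumption 1. Let $K_{\rm lin}(n,m)$ be the same maximum when the fraction is linear.

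THEOREM 4. *For $m\ge1$ and $n\ge25m$,*

$$
\frac14\Big(\frac n{11m}\Big)^m\le K_{\rm lin}(n,m)\le9\Big(\frac{11n}m\Big)^m,
\qquad
K_{\rm lin}(n,m)\le K(n,m)\le\Big(\frac{11n}{m+2}\Big)^{m+2}.
$$

*The lower bound holds for problems in which $f>0$ on $\mathcal S$ and all Hessians of the data are tridiagonal.*

REMARK 5. By Proposition 2, the function $q$ of these problems also has at least $\frac14(n/(11m))^m$ strict local minimizers.

The upper bounds come from a Bézout count of the kind used for polynomial programs (see Nie and Ranestad, 2009). We give it for general $p$.

LEMMA 6. *Let the data of* (1) *be arbitrary quadratics, let $\ell$ of the fractions be linear, and set $M:=m+2(p-\ell)$. On the set where all $b_i\le0$ and all $g_j>0$, the number of strict local minimizers of $F$ is at most*

$$
(2\ell+1)^{2\ell}\,2^M\binom{n+M}M .
$$

*For $1\le M\le n$, this is at most $(2\ell+1)^{2\ell}(11n/M)^M$.*

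*Proof.* Surround finitely many strict local minimizers by small disjoint closed balls. By compactness, there is an $\eta>0$ such that, at all boundary points of these balls with $\max_i b_i\le\eta$, the value of $F$ exceeds its value at the center by at least $\eta$. So, for $\epsilon\in(0,\eta)^m$ and small $c\in\mathbb R^n$, the function $F+c^Tx$ has a local minimizer subject to $b_i\le\epsilon_i$ inside each ball.

By Sard's theorem, we may choose $\epsilon$ so that $(\epsilon_i)_{i\in I}$ is a regular value of $(b_i)_{i\in I}$ for every index set $I$. We may then choose $c$ so that all critical points of $F+c^Tx$ on the corresponding manifolds are nondegenerate. It suffices to count these critical points.

Fix $I$, and put $k:=|I|$ and $s:=p-\ell$. Choose coordinates in which the sum $R$ of the linear fractions depends only on the first $\rho\le2\ell$ variables. With $j$ ranging over the other $s$ fractions, each critical point gives a nonsingular solution of

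$$
\nabla(h+R)+c+\sum_j(a_j\nabla f_j-\lambda_j\nabla g_j)+\sum_{i\in I}\mu_i\nabla b_i=0,
$$

$$
a_jg_j=1,\qquad \lambda_jg_j=a_jf_j,\qquad b_i=\epsilon_i\quad(i\in I).
$$

Multiply the first $\rho$ equations by the squares of the $\ell$ linear denominators. This gives a polynomial system in the two groups of variables $x$ and $(a,\lambda,\mu)$.

The two-homogeneous Bézout theorem (Morgan and Sommese, 1987) states that a square system with bidegrees $(d_i,d_i')$ has at most as many isolated solutions in $\mathbb C^n\times\mathbb C^{n'}$ as the coefficient of $X^nY^{n'}$ in $\prod_i(d_iX+d_i'Y)$. Here $n'=k+2s$, and the product is

$$
\big((2\ell+1)X+Y\big)^\rho(X+Y)^{n-\rho}(2X+Y)^{2s}(2X)^k .
$$

The coefficient is at most $(2\ell+1)^{2\ell}2^M\binom{n+2s}{k+2s}$. Summing over $I$ by Vandermonde's identity gives the first bound. The second follows from $\binom{n+M}M\le(2en/M)^M$. □

### 2.3. A CHAIN OF QUADRATIC CONSTRAINTS

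For a square-summable sequence $y=(y_0,y_1,\dots)$, define

$$
A(y):=\sum_{i\ge0}(y_i-y_{i+1})^2,\qquad B(y):=\sum_{i\ge0}(y_i+y_{i+1})^2 .
$$

We write $A(\cdot,\cdot)$ and $B(\cdot,\cdot)$ for the associated bilinear forms. We identify $\mathbb R^N$ with the sequences that vanish for $i\ge N$. On this space, both forms are positive definite and tridiagonal.

LEMMA 7. *Let $u\ge1$, $\zeta:=(u-1)/(u+1)$, and $v:=(1,\zeta,\zeta^2,\dots)$. Then $A(v)=1/u$, $B(v)=u$, and*

$$
A(y)-\frac1u=A(y-v)+\frac{B(y-v)+u-B(y)}{u^2}\qquad\text{if }y_0=1, \tag{3}
$$

$$
A(y)-4y_0+3u=A(y-uv)+\frac{B(y-uv)+u^3-B(y)}{u^2}\qquad\text{for all }y. \tag{4}
$$

*The truncation $\bar v\in\mathbb R^N$ of $v$ satisfies $B(\bar v)\le u$ and $A(\bar v)\le1/u+\zeta^{2N-2}$.*

*Proof.* The statements about $v$ and $\bar v$ follow by summing geometric series. Since $1+\zeta=u(1-\zeta)$,

$$
A(y,v)+\frac{B(y,v)}{u^2}=\frac2u\sum_{i\ge0}\big(\zeta^iy_i-\zeta^{i+1}y_{i+1}\big)=\frac{2y_0}u .
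$$

Hence $Q:=A+B/u^2$ satisfies $Q(y-cv)=Q(y)-4cy_0/u+2c^2/u$. Taking $c=1$ gives (3), and taking $c=u$ gives (4). □

By (3), the function $A(y)-1/u$ has an almost level valley on the set $B(y)\le u$, $y_0=1$. Along this valley, polynomials in $\zeta$ of degree less than $N$ are affine functions of $y$. Identity (4) supplies further valleys without further fractions, provided that $u$ and $u^3$ are available as affine functions of earlier variables.

*Parameters.* Fix integers $M,d\ge1$, and put $N:=8d+1$. Let $\|\cdot\|$ denote the sum of the absolute values of the coefficients of a polynomial. With the Chebyshev polynomial $T_d$, set

$$
P(\xi):=\tfrac12\big(1-T_d(1-2\xi)\big).
$$

The interval $[0,1]$ splits into $d$ *laps* of length less than $2/d$, each of which $P$ maps monotonically onto $[0,1]$. Also, $P(0)=0$ and $1+\|P\|\le T_d(3)\le6^d$.

Choose $\delta_1,\dots,\delta_M\in(0,10^{-5}]$ with $\delta_k\le\delta_{k+1}^{14}$, and set

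$$
w_k:=\delta_k^{-d},\qquad W_k:=w_k^{14},\qquad J_k:=\Big[1,\frac{1+\delta_k}{1-\delta_k}\Big].
$$

Then $w_k\ge10^{5d}$ and $W_{k+1}\le w_k$. Write $J_1=[1,\bar r]$. For $r\in J_1$, define $u_k\in J_k$ and $\xi_k\in[0,1]$ by

$$
u_1:=r,\qquad \xi_k:=\frac{u_k-1}{\delta_k(u_k+1)},\qquad u_{k+1}:=U_k(\xi_k),\quad\text{where } U_k:=1+\frac{2\delta_{k+1}}{1-\delta_{k+1}}P. \tag{5}
$$

The map $u_k\mapsto\xi_k$ is a homeomorphism of $J_k$ onto $[0,1]$. The polynomial $U_k$ maps each lap monotonically onto $J_{k+1}$, and $\|U_k\|\le6^d$.

Finally, let $G$ be a polynomial in $\xi_1,\dots,\xi_M$ with $\|G\|\le100^d$. We require that it have degree at most $d$ in each variable and that each monomial involve at most two variables. The function to be imitated is

$$
\gamma(r):=G\big(\xi_1(r),\dots,\xi_M(r)\big).
$$

*The problem.* The variables are $x=(r,y^1,\dots,y^M)$, where $y^k\in\mathbb R^N$ and $y^1_0=1$ is fixed. There are $MN$ of them. Define affine functions $Z^k_i$ of $y^k$ by $Z_0^k:=1$ and

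$$
Z^1_{i+1}:=Z^1_i-(y^1_i-y^1_{i+1}),\qquad Z^k_{i+1}:=-Z^k_i+(y^k_i-y^k_{i+1})\quad(k\ge2).
$$

For a polynomial $\pi$ of degree at most $4d$ in each $\xi_k$, let $[\pi]$ be the function of $x$ obtained by replacing each power $\xi_k^i$ by $\delta_k^{-i}Z_i^k$. We regard $U_k$ as a polynomial in $\xi_k$. Thus $[U_k^i]$ is affine for $i\le4$, and $[G]$ is quadratic. The objective is

$$
F(x):=W_1\Big(A(y^1)-\frac1r\Big)+\sum_{k=2}^MW_k\Big(A(y^k)-4y^k_0+3[U_{k-1}]\Big)+[G], \tag{6}
$$

and the $M$ constraints are

$$
\begin{aligned}
\sigma_1&:=r-B(y^1)-w_1^{-15}(r-1)(r-\bar r)\ge0,\\
\sigma_k&:=[U_{k-1}^3]-B(y^k)\ge0\qquad(2\le k\le M).
\end{aligned} \tag{7}
$$

To describe the valley, put $\zeta_k:=\delta_k\xi_k$, $v^1:=(\zeta_1^i)_{i\ge0}$, and $v^k:=u_k(\zeta_k^i)_{i\ge0}$ for $k\ge2$. These depend on $r$ only. Let $\bar x(r)$ consist of $r$ and the truncations of the $v^k$, and set

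$$
D(x):=\sum_{k=1}^MW_kA(y^k-v^k),\qquad \mathcal T:=\{x\mid r\in J_1,\ D(x)\le4\}.
$$

The set $\mathcal T$ is compact, and on it each $y^k$ is bounded by a constant that depends only on $d$.

LEMMA 8. (a) *Problem* (6), (7) *satisfies Assumption 1, with one linear fraction whose numerator is positive on $\mathcal S$.*

(b) *For $r\in J_1$, the point $\bar x(r)$ is feasible, $D(\bar x(r))\le10^{-3}$, and $F(\bar x(r))\le\gamma(r)+10^{-3}$.*

(c) *Every $x\in\mathcal T$, feasible or not, satisfies*

$$
F(x)\ge\gamma(r)+D(x)+\sum_{k=1}^M\frac{W_k}{u_k^2}\big(\sigma_k+B(y^k-v^k)\big)-10^{-3}. \tag{8}
$$

*Proof.* (a) The $\sigma_k$ are concave quadratics. The first constraint bounds $(r,y^1)$, and each later one bounds the next block. From $1=\sum_{i<N}(-1)^i(y^1_i+y^1_{i+1})$ we get $B(y^1)\ge1/N$. If $r\le1$, then $\sigma_1\ge0$ implies $r\ge B(y^1)$. So $r\ge1/N$ on $\mathcal S$, and we may take

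$$
g:=r,\qquad f:=W_1(2Nr-1),\qquad h:=F-f/g .
$$

The function $h$ is quadratic. For $i\le d$, the linear part of $[\xi_k^i]$ has modulus at most $w_k\sqrt{dA(y^k)}$, by the Cauchy–Schwarz inequality. The quadratic part of $[G]$ therefore has modulus at most $100^dd\sum_kw_k^2A(y^k)\le\sum_kW_kA(y^k)$. Hence $h$ is convex.

(b) At $v^k$ we have $Z_i^k=\zeta_k^i$; for $k\ge2$ this uses $u_k(1-\zeta_k)=1+\zeta_k$. Truncation does not affect $Z_i^k$ for $i\le4d$. So at $\bar x(r)$, every $[\pi]$ equals $\pi(\xi_1,\dots,\xi_M)$. Lemma 7 now gives feasibility, and it bounds the term of (6) with weight $W_k$ by $4W_k\delta_k^{16d}=4w_k^{-2}$. By (3) and (4), that term is at least $W_kA(y^k-v^k)$. Summing over $k$ proves (b).

(c) On $\mathcal T$, for $i\le4d$,

$$
\big|[\xi_k^i]-\xi_k^i\big|\le\delta_k^{-4d}\sqrt{4d\,A(y^k-v^k)}\le4\sqrt d\,w_k^{-3}.
$$

Since $\|U_k^i\|\le1296^d$ for $i\le4$, $\|G\|\le100^d$, and $w_k\ge10^{5d}$, it follows that

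$$
\big|[U_k^i]-u_{k+1}^i\big|\le w_k^{-2}\quad(i\le4),\qquad \big|[G]-\gamma(r)\big|\le w_M^{-2}. \tag{9}
$$

Insert (3) and (4) into (6). We have $r-B(y^1)\ge\sigma_1-w_1^{-15}$ and, by (9), $u_k^3-B(y^k)\ge\sigma_k-w_{k-1}^{-2}$ for $k\ge2$. This gives (8), because the total error is at most

$$
w_1^{-1}+\sum_{k=2}^M4W_kw_{k-1}^{-2}+w_M^{-2}\le w_1^{-1}+4\sum_{k<M}w_k^{-1}+w_M^{-2}<10^{-3}.\qquad\square
$$

*Proof of Theorem 4.* The upper bounds are the cases $\ell=1$ and $\ell=0$ of Lemma 6.

For the lower bound, take $M:=m$, $d:=\lfloor(n/M-1)/8\rfloor$, and $G:=P(\xi_M)$. Then $d\ge3$, $d\ge n/(11M)$, and $MN\le n$. Since $[G]$ is affine, all Hessians of the data are tridiagonal.

By (5) and induction, there are points $r_0<r_1<\dots<r_{d^M}$ in $J_1$ with $\gamma(r_j)=0$ for even $j$ and $\gamma(r_j)=1$ for odd $j$. For even $j$ with $0<j<d^M$, consider the compact set

$$
\mathcal T_j:=\{x\in\mathcal T\cap\mathcal S\mid r_{j-1}\le r\le r_{j+1}\}.
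$$

It contains $\bar x(r_j)$, where $F\le10^{-3}$. By (8), $F>0.9$ at all its points with $r=r_{j\pm1}$ or $D=4$. So every minimizer of $F$ on $\mathcal T_j$ lies in the interior of $\mathcal T_j$ relative to $\mathcal S$. The same is true of $F+c^Tx$ for small $c$.

The function $c\mapsto\min_{\mathcal T_j}(F+c^Tx)$ is concave, and each minimizer is a supergradient of it. Hence the minimizer is unique for almost all $c$. Choose a small $c$ for which this holds for every $j$, and add $c^Tx$ to $h$. The resulting problem has at least $\lfloor(d^M-1)/2\rfloor\ge d^M/4$ strict local minimizers. To reach dimension $n$, introduce $n-MN$ further variables $z$, and add $z^Tz$ to both $h$ and $-\sigma_1$. □

### 2.4. W[1]-HARDNESS

With another choice of $G$, the valley enumerates the candidate solutions of the following problem, much as the example of Freund and Jarre enumerates those of a knapsack problem.

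*Clique problem:* Given a graph on the vertices $1,\dots,\nu$ and an integer $2\le M\le\nu$, decide whether there are $M$ pairwise adjacent vertices.

This problem is W[1]-hard with parameter $M$ (Downey and Fellows, 1995). Under the exponential-time hypothesis, it cannot be solved in time $\tau(M)\nu^{o(M)}$ for any computable function $\tau$ (Chen et al., 2006).

THEOREM 9. *Consider problem* (1) *under Assumption 1, with one linear fraction and rational data of coding length $L$. Distinguishing $\min F\le1/3$ from $\min F\ge2/3$ is W[1]-hard with parameter $m$. Under the exponential-time hypothesis, it cannot be done in time $\tau(m)L^{o(m)}$ for any computable $\tau$.*

REMARK 10. The exponent is optimal up to a constant factor. Grigoriev and Pasechnik (2005) decide in time $L^{O(k)}$ whether a polynomial of fixed degree in $k$ quadratic functions has a real zero. After adding squared slack variables and summing squares, the system $b_i\le0$, $(h-\frac12)g+f\le0$ takes this form with $k=m+3$.

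*Proof of Theorem 9.* Put $d:=16M^2\nu^2$. For $\xi\in[0,1]$, let $X$ be binomial with parameters $d$ and $\xi$. Define a random vertex $V(\xi)$ by $V(\xi)=j$ if $(j-1)/\nu\le X/d<j/\nu$, and $V(\xi)=\nu$ if $X=d$. The probabilities of the $\nu$ vertices are polynomials in $\xi$ of degree at most $d$, with integer coefficients and with norms summing to at most $3^d$.

Draw $V(\xi_1),\dots,V(\xi_M)$ independently, and let $G$ be the expected number of pairs among them that are equal or nonadjacent. Then $G$ has the required form, and $\|G\|\le M^29^d\le100^d$. If there is no clique, then $\gamma\ge1$ on $J_1$.

Suppose that $j_1,\dots,j_M$ is a clique. Since $U_k$ maps every lap onto $J_{k+1}$, we can solve (5) backwards and find $r\in J_1$ with

$$
\Big|\xi_k(r)-\frac{j_k-1/2}{\nu}\Big|\le\frac2d\le\frac1{4\nu}\qquad\text{for all }k .
$$

By Chebyshev's inequality, $V(\xi_k)\ne j_k$ has probability at most $4\nu^2/d$. Thus $\gamma(r)\le\binom M2\,8\nu^2/d\le1/4$.

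Now form problem (6), (7) with the additional constraint $(r-1)(r-\bar r)\le0$, so that $m=M+1$ and $r\in J_1$. If there is a clique, Lemma 8(b) gives $\min F\le1/3$.

If there is none, (8) gives $F\ge\gamma(r)-10^{-3}\ge2/3$ on $\mathcal T\cap\mathcal S$. Let $x$ be feasible with $D(x)>4$. The segment from $\bar x(r)$ to $x$ is feasible, and $F$ is convex on it because $r$ is constant. It contains a point with $D=4$, where $F\ge\gamma(r)+3>F(\bar x(r))$. Hence $F(x)\ge\gamma(r)+3$ as well, and $\min F\ge2/3$.

With $\delta_k:=10^{-5\cdot14^{M-k}}$, the data are rational and can be computed in time $2^{O(M)}\nu^{O(1)}$. Both claims follow. □

## 3. Problems with several fractions

We now allow $p\ge1$ and $m\ge0$. To include problems without constraints, we keep the first sentence of Assumption 1 and replace the second by restricting $F$ to

$$
\mathcal D:=\{x\mid b_i(x)\le0,\ f_j(x)>0,\ g_j(x)>0\ \text{ for all } i,j\}.
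$$

Let $K(n,m,p,\ell)$ be the largest number of strict local minimizers on $\mathcal D$ when the first $\ell$ fractions are required to be linear.

THEOREM 11. *Let $1\le\ell\le p$, $M:=m+2(p-\ell)\ge1$, and $n\ge25M$. Then*

$$
\frac14\Big(\frac n{11M}\Big)^M\le K(n,m,p,\ell)\le(2\ell+1)^{2\ell}\Big(\frac{11n}M\Big)^M .
$$

REMARK 12. The hypothesis $\ell\ge1$ cannot be omitted. A convex quadratic plus one quadratic fraction, without constraints, has $M=2$ but at most one strict local minimizer, by Proposition 3. Adding one linear fraction raises the maximum to order $n^2$.

*Proof of Theorem 11.* The upper bound is Lemma 6. For the lower bound, start from (6), (7), with $d$ and $G$ chosen from $n$ and $M$ as in the proof of Theorem 4. Take $\ell-1$ of the linear fractions to be constant. We replace $p-\ell$ pairs of constraints by one fraction each.

Fix $k\in\{1,3,\dots,2(p-\ell)-1\}$. We omit the index $k$ and use a prime for the index $k+1$. With $\theta:=W'/W$, set

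$$
\psi:=4[U^4]-\sigma',\qquad \tilde f:=4\theta W'\psi,\qquad \tilde g:=\sigma+4\theta[U^2].
$$

Then $\tilde f$ is a convex quadratic and $\tilde g$ is a concave quadratic. Delete the constraints $\sigma\ge0$ and $\sigma'\ge0$, and add to the objective the term

$$
R:=\tilde f/\tilde g-4W'[U^2].
$$

At $\bar x(r)$ we have $[U^i]=u'^i$, $\sigma\ge0$, and $0\le\sigma'\le u'^3$. So $\tilde f,\tilde g>0$ and $R\le0$ there, and Lemma 8(b) remains valid.

Next, let $x\in\mathcal T$ with $\tilde g>0$. Put $\psi_0:=4u'^4-u'^3+B(y')\ge3$. By (9), $|\psi-\psi_0|\le5w^{-2}$, so $\psi\ge2$. The inequality of the arithmetic and geometric means gives $\tilde f/\tilde g+W\tilde g/u^2\ge4W'\sqrt\psi/u$. Using (9), $1\le u\le1+3\delta$, and $w^{-2}\le\delta$, we obtain

$$
R+\frac{W\sigma}{u^2}\ge W'\big(4\sqrt{\psi_0}-8u'^2-C\delta\big),
$$

where $C$ depends only on $d$. Since $B(v')=u'^3$, we also have

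$$
\sigma'+B(y'-v')\ge2u'^3-2B(y',v')-\delta,
$$

and the Cauchy–Schwarz inequality gives

$$
2u'^2\sqrt{\psi_0}=\sqrt{4u'^4-u'^3+B(v')}\,\sqrt{\psi_0}\ \ge\ 4u'^4-u'^3+B(y',v').
$$

These three inequalities together imply

$$
R+\frac{W\sigma}{u^2}+\frac{W'}{u'^2}\big(\sigma'+B(y'-v')\big)\ge-(C+1)W'\delta. \tag{10}
$$

Choose $\delta_M,\delta_{M-1},\dots,\delta_1$ in this order, each so small that the right-hand sides of (10) are at least $-10^{-3}/M$. Adding (10) for all pairs to (8), we see that the new objective is at least $\gamma(r)+D(x)-2\cdot10^{-3}$ on $\mathcal T\cap\mathcal D$.

On $\mathcal T$, the new numerators are bounded away from zero, so the objective tends to infinity when a new denominator tends to zero. It therefore attains its minimum on each set $\mathcal T_j$, now defined with $\mathcal D$ in place of $\mathcal S$. The argument in the proof of Theorem 4 gives $d^M/4$ strict local minimizers after a small linear perturbation. Any remaining variables $z$ enter through a term $z^Tz$ in $h$. □

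## 4. Conclusions

The quadratic test class of Freund and Jarre contains problems with $\Theta(n/m)^m$ strict local minimizers for $n\ge25m$, all of which persist in $q$. For a linear fraction this order is the largest possible, and under the exponential-time hypothesis, the exponent in the running time of exact methods must grow linearly with $m$.

Our examples have very large coefficients, and their local minima are shallow relative to the data. They do not conflict with methods whose cost is polynomial in the inverse accuracy for suitably scaled data (see Xia et al., 2020), and they say nothing about random instances.

We have not determined the exponent when all fractions may be quadratic. For one such fraction and $m\ge1$, it lies between $m$ and $m+2$. For $m=0$, Proposition 3 shows that the lower value is the correct one.

## References

Barvinok, A.I. (1993), Feasibility testing for systems of real quadratic equations, *Discrete and Computational Geometry* 10: 1–13.

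Bienstock, D. (2016), A note on polynomial solvability of the CDT problem, *SIAM J. Optimization* 26: 488–498.

Chen, J., Huang, X., Kanj, I.A. and Xia, G. (2006), Strong computational lower bounds via parameterized complexity, *J. Computer and System Sciences* 72: 1346–1367.

Downey, R.G. and Fellows, M.R. (1995), Fixed-parameter tractability and completeness II: On completeness for W[1], *Theoretical Computer Science* 141: 109–131.

Fearnley, J., Goldberg, P.W., Hollender, A. and Savani, R. (2024), The complexity of computing KKT solutions of quadratic programs, in: *Proceedings of STOC 2024*; arXiv:2311.13738.

Freund, R.W. and Jarre, F. (2001), Solving the sum-of-ratios problem by an interior-point method, *J. Global Optimization* 19: 83–102.

Grigoriev, D. and Pasechnik, D.V. (2005), Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets, *Computational Complexity* 14: 20–52.

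Klee, V. and Minty, G.J. (1972), How good is the simplex algorithm?, in: O. Shisha (ed.), *Inequalities III*, Academic Press, New York, pp. 159–175.

Martínez, J.M. (1994), Local minimizers of quadratic functions on Euclidean balls and spheres, *SIAM J. Optimization* 4: 159–176.

Matsui, T. (1996), NP-hardness of linear multiplicative programming and related problems, *J. Global Optimization* 9: 113–119.

Morgan, A. and Sommese, A. (1987), A homotopy for solving general polynomial systems that respects $m$-homogeneous structures, *Applied Mathematics and Computation* 24: 101–113.

Nesterov, Y. (2004), *Introductory Lectures on Convex Optimization*, Kluwer, Boston, MA.

Nie, J. and Ranestad, K. (2009), Algebraic degree of polynomial optimization, *SIAM J. Optimization* 20: 485–502.

Pardalos, P.M. and Vavasis, S.A. (1991), Quadratic programming with one negative eigenvalue is NP-hard, *J. Global Optimization* 1: 15–22.

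Xia, Y., Wang, L. and Wang, X. (2020), Globally minimizing the sum of a convex–concave fraction and a convex function based on wave-curve bounds, *J. Global Optimization* 77: 301–318.
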